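# A Short Convergence Proof for Spectral Clustering Using Random Binning Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Binning (RB) features allow spectral clustering to run without forming the similarity matrix. The main theorem of Wu, Chen, Yen, Xu, Xia and Aggarwal (KDD 2018) states that on the order of $1/(\kappa\epsilon)$ random grids keep the expected objective value at most $\epsilon$ above the exact optimum, where $\kappa$ measures how many bins a grid occupies. Its proof relies on a convergence theorem for infinite-dimensional block coordinate descent. In this paper, we prove it by completing a square and taking an expectation. The argument uses no outside result and gives more: the inequality holds with $\epsilon=0$ for any number of grids. As in the original proof, the approximate solution is scored with the sampled features. A four-point example shows that this is necessary, since the stated rate is false if the solution is rescored with the exact features.

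## 1 Introduction

Spectral clustering (SC) [6] groups $N$ data points using the leading eigenvectors of a normalized similarity matrix. Because this matrix has $N^2$ entries, large problems require an approximation. Wu et al. [11] use the sparse RB features of Rahimi and Recht [8], and they bound the resulting excess in the objective by $O(1/(\kappa R))$ for $R$ grids.

One family of analyses of such approximations is based on concentration. It bounds the error of the sampled kernel [4, 8] and transfers the bound to the clustering cost [1] or to the eigenvectors [10]. These bounds are of order $1/\sqrt R$, which is too weak for the theorem of [11].

A second family regards each sampled feature as a step of coordinate descent in an infinite-dimensional space [12, 13]. The proof in [11], the only earlier one we know, splits the objective into $K$ regularized loss minimization problems and applies Theorem 1 of [12] to each. That theorem needs a per-step descent estimate and the solution of a nonlinear recursion. It also uses a correlation inequality between bin counts and gradient norms, which [12] asserts without proof.

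In this paper, we observe that none of this is needed. Once the cluster means are eliminated, the objective is *linear* in the kernel matrix, and RB estimates that matrix without bias. The remaining step is the classical observation that a sample-average problem has an optimistic optimal value [5, 7]. Our contributions are as follows.

1. We give a self-contained proof, a few lines long, of the main theorem of [11] (its Theorem 2), with the error term replaced by zero.
2. We show that the auxiliary bound of [11] (its Theorem 1) can be replaced by an identity.
3. We examine two variants of the statement, in which the solution is rescored exactly or the degrees are estimated. The main proof does not depend on this part.

## 2 Spectral Clustering and Random Binning

### 2.1 Spectral Clustering

Fix data $x_1,\dots,x_N\in\mathbb R^d$ and a number of clusters $K\le N$. For a kernel $k$, let $W_{ij}=k(x_i,x_j)$ and $D=\operatorname{diag}(W\mathbf 1)$. Put
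$$G=AWA,\qquad A=\operatorname{diag}(a_1,\dots,a_N)=D^{-1/2}.$$
Normalized SC maximizes $\operatorname{tr}(U^TGU)$ over $U\in\mathbb R^{N\times K}$ with $U^TU=I$. Every $U$ below satisfies this constraint. Theorems 1 and 2 hold equally for any other deterministic weights, including the unnormalized case $A=I$.

### 2.2 Random Binning Features

A random grid $\omega\sim p$ divides $\mathbb R^d$ into boxes called bins. Each coordinate axis independently receives a random width and a uniform offset. Let $e_\omega(x)\in\ell^2(\mathbb Z^d)$ be the indicator vector of the bin containing $x$. The RB kernel is the probability of sharing a bin:
$$k(x,y)=E\,\langle e_\omega(x),e_\omega(y)\rangle. \tag{1}$$
For example, the width density $we^{-w}$ gives $k(x,y)=e^{-\|x-y\|_1}$ [8].

Let $W_\omega$ be the Gram matrix of $e_\omega(x_1),\dots,e_\omega(x_N)$. Its entries are $0$ or $1$, and (1) says that $E[W_\omega]=W$.

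## 3 Spectral Clustering Using RB Features

The exact feature vector $\phi(x_i)$ is the function $\omega\mapsto a_ie_\omega(x_i)$, an element of the Hilbert space $L^2(p;\ell^2)$. The RB approximation draws independent grids $\omega_1,\dots,\omega_R$ and keeps the corresponding coordinates of $\phi(x_i)$:
$$z(x_i)=\frac{a_i}{\sqrt R}\,\big[e_{\omega_1}(x_i);\dots;e_{\omega_R}(x_i)\big].$$
This is the setting analyzed in Section 4 of [11], where $z$ is a selection of coordinates of $\phi$ and so carries the same weights. The implementation in [11] also estimates the weights, which we treat in Section 5.2.

Let $\Phi$ and $\widehat\Phi$ have columns $\phi(x_i)$ and $z(x_i)$ respectively, and let $\widehat W=\frac1R\sum_r W_{\omega_r}$. Then $\Phi^T\Phi=G$ and $\widehat G:=\widehat\Phi^T\widehat\Phi=A\widehat WA$. By (1),
$$E[\widehat G]=G. \tag{2}$$

## 4 Theoretical Analysis

Following [11], we write SC in its kernel $K$-means form [3]. The exact objective is
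$$f(U,M)=\frac1{2N}\sum_{i=1}^N\Big(\|MU_{i,:}^T\|^2-2\big\langle\phi(x_i),MU_{i,:}^T\big\rangle\Big), \tag{3}$$
where the $K$ columns of $M$ are means in the feature space. The RB objective $\widehat f$ is (3) with $z$ in place of $\phi$. Let $(U^*,M^*)$ minimize $f$, and let $(\widehat U,\widehat M)$ minimize $\widehat f$.

**Definition 1** ([11, 12])**.** Let $\nu_\omega$ be the largest fraction of the data lying in one bin of $\omega$, and let $\kappa=E[1/\nu_\omega]\in[1,N]$.

The main theorem of [11] states that
$$E[\widehat f(\widehat U,\widehat M)]-f(U^*,M^*)\le\epsilon
\qquad\text{whenever}\qquad
R\ge\frac{\|M^*\|_F^2}{\kappa\epsilon}+c, \tag{4}$$
where $c$ is a small constant. (The formula given there evaluates to $c=\lceil\kappa/N\rceil=1$.)

In [11] both values in (4) are written with the letter $f$. The matrix $\widehat M$, however, lives in the sampled feature space, and the proof there scores it with the sampled features: its first inequality is justified by the optimality of $(\widehat U,\widehat M)$ under $z$. Our notation makes this explicit. Section 5.1 shows that (4) becomes false if $\widehat U$ is scored with the exact features, whatever means are paired with it.

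We first treat a fixed $U$ and then optimize over $U$.

**Theorem 1.** *For every fixed $U$ and every $R\ge1$,*
$$E\Big[\min_M\widehat f(U,M)\Big]=\min_Mf(U,M).$$

*Proof.* Since $U^TU=I$, completing the square in (3) gives
$$2Nf(U,M)=\|M\|_F^2-2\langle\Phi U,M\rangle=\|M-\Phi U\|_F^2-\operatorname{tr}(U^TGU).$$
The same identity holds for $\widehat f$, $\widehat\Phi$ and $\widehat G$. Hence
$$\min_Mf(U,M)=-\frac{\operatorname{tr}(U^TGU)}{2N},\qquad
\min_M\widehat f(U,M)=-\frac{\operatorname{tr}(U^T\widehat GU)}{2N}. \tag{5}$$
Take expectations and apply (2). ∎

Theorem 1 of [11] bounds the difference between these two sides by $\|M^*\|_F^2/(\kappa(R-c))$. The difference is in fact zero.

**Theorem 2.** *For every $R\ge1$,*
$$E[\widehat f(\widehat U,\widehat M)]\le f(U^*,M^*).$$
*In particular, (4) holds for every $\epsilon>0$.*

*Proof.* The matrix $U^*$ does not depend on the sampled grids. By the optimality of $(\widehat U,\widehat M)$ and Theorem 1,
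$$E[\widehat f(\widehat U,\widehat M)]\le E\Big[\min_M\widehat f(U^*,M)\Big]=\min_Mf(U^*,M)=f(U^*,M^*).\qquad∎$$

This completes the proof of the main theorem. The only property of RB it uses is (2), so it applies to every unbiased feature map, including random Fourier features. Consequently, the one-sided bound (4) does not by itself show that RB converges faster than other random features.

## 5 Two Variants of the Statement

### 5.1 Effects of rescoring with the exact features

**Setup.** Suppose we insert $\widehat U$ into the exact objective. For any choice of means in the exact feature space, the expected excess is at least
$$\Delta_R:=E\Big[\min_Mf(\widehat U,M)\Big]-f(U^*,M^*).$$
By (5), this is an excess risk of principal component analysis. For such risks, the rate $R^{-1/2}$ and the role of small eigengaps are well known; see Reiß and Wahl [9, Section 2]. We adapt the standard arguments to RB. Note that $M^*=\Phi U^*$, so $\|M^*\|_F^2=\operatorname{tr}(U^{*T}GU^*)$.

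**Results.** The worst-case order of $\Delta_R$ is $R^{-1/2}$.

**Proposition 3.**

*(a) For all data, $\Delta_R\le\frac{\operatorname{tr}G}{4N}\sqrt{K/R}$.*

*(b) Let $k(x,y)=e^{-\|x-y\|_1}$ and $K=2$. For every $R\ge1$ there are four points in the plane with $\Delta_R\ge\|M^*\|_F^2/(1024\sqrt R)$.*

*Proof.* (a) By (5), Theorem 2 and the Cauchy–Schwarz inequality,
$$2N\Delta_R\le E\,\langle\widehat G-G,\widehat U\widehat U^T\rangle\le\big(K\,E\|\widehat G-G\|_F^2\big)^{1/2}.$$
The entry $\widehat G_{ij}$ has variance at most $a_i^2a_j^2/(4R)$. These bounds sum to $(\operatorname{tr}G)^2/(4R)$.

(b) Put $\delta=1/(16\sqrt R)$. Take the points $\{0,s\}\times\{0,t\}$, where $e^{-s}=\frac12+\delta$ and $e^{-t}=\frac12-\delta$. All four degrees are equal, so $G=\gamma W$ and $\widehat G=\gamma\widehat W$ for some $\gamma>0$. Also $\|M^*\|_F^2\le\operatorname{tr}G=4\gamma$.

Let $\xi$ be the indicator that a grid keeps $0$ and $s$ together on the first axis. Define $\eta$ likewise for $0$ and $t$ on the second axis. These variables are independent, with means $\frac12+\delta$ and $\frac12-\delta$, and
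$$W_\omega=\begin{pmatrix}1&\xi\\ \xi&1\end{pmatrix}\otimes\begin{pmatrix}1&\eta\\ \eta&1\end{pmatrix}.$$
Every $W_\omega$ has the eigenvectors $v_{\pm\pm}=\frac12(1,\pm1)\otimes(1,\pm1)$, with eigenvalues $\lambda_{\pm\pm}=(1\pm\xi)(1\pm\eta)$. Among these, $\lambda_{++}$ is maximal, $\lambda_{--}$ is minimal, and $\lambda_{+-}-\lambda_{-+}=2(\xi-\eta)$ has mean $4\delta$.

Thus $U^*$ spans $v_{++}$ and $v_{+-}$. On the event $\sum_r\xi_r<\sum_r\eta_r$, the matrix $\widehat U$ spans $v_{++}$ and $v_{-+}$ instead. By (5), the excess on this event is $4\gamma\delta/8=\gamma\delta/2$. It is nonnegative otherwise.

The event says that the $2R$ independent coins $\xi_r$ and $1-\eta_r$, each with mean $\frac12+\delta$, sum to less than $R$. For fair coins its probability would be $\frac12\big(1-\binom{2R}{R}4^{-R}\big)\ge\frac14$. Each coin has Kullback–Leibler divergence at most $4\delta^2$ from a fair coin, by $\log u\le u-1$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ [2] shows that the probability changes by at most $2\delta\sqrt R=\frac18$. Therefore
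$$\Delta_R\ge\frac18\cdot\frac{\gamma\delta}{2}=\frac{\gamma}{256\sqrt R}\ge\frac{\|M^*\|_F^2}{1024\sqrt R}.\qquad∎$$

Now take $R$ with $R-c>1024\sqrt R$, and put $\epsilon=\|M^*\|_F^2/(\kappa(R-c))$. The condition on $R$ in (4) holds, but $\Delta_R>\epsilon$ because $\kappa\ge1$. So the rescored version of (4) is false.

### 5.2 Effects of estimating the degrees

**Setup.** The implementation in [11] normalizes by $\widehat D=\operatorname{diag}(\widehat W\mathbf 1)$. Let $\widetilde f$ be the RB objective with the weights $\widehat D^{-1/2}$ in place of $D^{-1/2}$. These weights are random, so (2) may fail. Let $d_{\min}=\min_iD_{ii}\ge1$, and let $\kappa_0\ge1$ be any almost sure lower bound on $1/\nu_\omega$.

**Results.** The rate $O(1/R)$ persists. The argument is a matrix form of the usual bias estimate for a ratio of sample means.

**Proposition 4.** *For every $R\ge1$,*
$$E\Big[\min_{U,M}\widetilde f(U,M)\Big]-f(U^*,M^*)\le\frac{\|M^*\|_F^2}{2\kappa_0d_{\min}R}.$$

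*Proof.* Put $S=\|M^*\|_F^2$, $\rho=N/(\kappa_0d_{\min})$ and $Y=D^{-1/2}U^*$. Define
$$P_r=Y^TW_{\omega_r}Y,\qquad Q_r=Y^T\operatorname{diag}(W_{\omega_r}\mathbf 1)\,Y,$$
and let $P$ and $Q$ be their averages over $r$. Then $P_r\succeq0$, $E[\operatorname{tr}P_r]=S$ and $E[Q_r]=I$. The entries of $W_{\omega_r}\mathbf 1$ are bin sizes, which lie in $[1,N/\kappa_0]$. Hence $0\prec Q_r\preceq\rho I$.

The matrix $U=\widehat D^{1/2}YQ^{-1/2}$ satisfies $U^TU=I$. Apply (5) to this $U$ with the Gram matrix $\widehat D^{-1/2}\widehat W\widehat D^{-1/2}$, and use $Q^{-1}\succeq2I-Q$:
$$-2N\min\widetilde f\ \ge\ \operatorname{tr}(Q^{-1}P)\ \ge\ \operatorname{tr}P-\operatorname{tr}\big((Q-I)P\big).$$
In the last trace, terms from distinct grids have mean zero by independence. Therefore
$$E\operatorname{tr}\big((Q-I)P\big)=\frac1R\,E\operatorname{tr}\big((Q_1-I)P_1\big)\le\frac{\rho S}{R}.$$
The claim follows because $f(U^*,M^*)=-S/(2N)$. ∎

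In particular, (4) extends to estimated degrees whenever $\kappa\le2\kappa_0d_{\min}$, for example when every degree is at least $\kappa/2$. We do not claim the constant $\kappa$ for this variant without that condition.

## 6 Conclusion

The convergence theorem for SC with RB features follows from two facts: eliminating the means leaves an objective that is linear in the kernel matrix, and the sampled kernel matrix is unbiased. Together they give the theorem with no error term and no condition on the number of grids. The theorem concerns the value of the sampled problem. When the computed embedding is scored with the exact kernel, the worst-case rate is $R^{-1/2}$.
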